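# When Narrow Networks Meet Arbitrary Data: An Exact Width Threshold for Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for one-hidden-layer networks with fewer neurons than samples typically assume that the inputs are random or in general position. This excludes binary features, tokens and quantized images. We assume only that the inputs are distinct. The ratio $n/d$ is then replaced by the *density* $\alpha$ of the dataset, the largest ratio between the size of a subset and its affine rank.

First, for a class of activations containing softplus, SiLU and Mish, we determine the rank of the hidden-weight Jacobian at random weights exactly, on every dataset and at every width $m$. It has full row rank if and only if $m\ge\alpha$. Second, for every non-polynomial analytic activation, $6\alpha$ neurons give full row rank, so the least width that fits all labels is $\Theta(\alpha)$ with absolute constants. Third, for the first class we locate the exact threshold of the constrained training formulation of Zhang, Zhang, Hong, Sun and Luo. From width $2\lceil\alpha\rceil$ on, every KKT point has zero loss and projected gradient descent converges linearly. At every smaller width, there are labels on which the loss can barely be reduced.

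## 1 Introduction

Zhang et al. [1] showed that a smooth one-hidden-layer network of width $m\ge 2n/d$ can fit any labels on $n$ inputs in $\mathbb R^d$. They also proposed a way to train it: start from a mirrored initialization and keep the hidden weights in a ball of radius $\epsilon$. They bounded the loss at the Karush–Kuhn–Tucker (KKT) points of this problem by $O(\epsilon^2)$, and left convergence open.

Their definition of expressivity concerns arbitrary distinct inputs, but their theorems require inputs drawn from a continuous distribution on $\mathbb R^d$. The difference matters. If the inputs lie on a line, at least $n/3$ neurons are needed, however large $d$ is. Most discrete datasets lie between these extremes, with many affine dependencies at many scales. This raises two questions.

> **(Q1)** *Given a dataset, how many neurons are needed to fit all labels on it?*
>
> **(Q2)** *At what width does constrained local search start to find such a fit?*

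Let $\rho(S)$ be one plus the dimension of the affine hull of $\{x_i:i\in S\}$. Both answers are governed by the **density**

$$\alpha=\max_{\emptyset\ne S\subseteq[n]}\frac{|S|}{\rho(S)}. \tag{1}$$

Our contributions are as follows.

- **An exact rank formula.** For softplus, SiLU, Mish and related activations, the hidden-weight Jacobian at almost every weight has rank $\min_S\{n-|S|+m\rho(S)\}$ (Theorem 1).
- **One law for all analytic activations.** The formula is false for some activations. Nevertheless, $6\alpha$ neurons give full row rank for every non-polynomial analytic activation (Theorem 2). There is no further dependence on $n$, $d$ or the activation.
- **An exact threshold for training.** In the formulation of [1], the KKT points are exact global minimizers at twice these widths, and projected gradient descent converges linearly. For the activations of Theorem 1, the width $2\lceil\alpha\rceil$ cannot be lowered on any dataset (Theorem 3).

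## 2 Background and Related Works

**Memorization.** For arbitrary distinct inputs, the general guarantee we know of requires $m\ge n$; see [3, Section 3]. Baum [2] reduced the width to $O(n/d)$ for threshold units, binary labels and inputs in general position. ReLU versions with real labels appear in [3, 4]. Smooth activations on generic inputs are treated in [1] and by Madden and Thrampoulidis [5]. Dirksen et al. [6] give instance-dependent bounds of another kind, for deeper networks and two separated classes.

| Work | Inputs | Activation | Width that fits all labels |
|---|---|---|---|
| [3] | distinct | non-polynomial | $n$ |
| [4] | general position | ReLU | $2\lceil n/(d+1)\rceil$ |
| [1, 5] | generic | analytic, non-polynomial | $2\lceil n/d\rceil$ |
| **This work** | distinct | softplus, SiLU, Mish | $2\lceil\alpha\rceil$ |
| **This work** | distinct | analytic, non-polynomial | $12\lfloor\alpha\rfloor$ |

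**Exact ranks on structured inputs.** The closest predecessor of Theorem 1 concerns a single dataset. The free energy of a restricted Boltzmann machine is a softplus network on the full Boolean cube, plus an affine term. Cueto, Morton and Sturmfels [7] conjectured that this model has the expected dimension, and Montúfar and Morton [8] proved it.

**Tools.** By Edmonds' theorem [9], $\lceil\alpha\rceil$ is the least number of affinely independent sets that cover the inputs, and it is computable in polynomial time.

The proof of Theorem 1 studies contact loci, as in the theory of secant varieties [10]. It uses a classical lemma on logarithmic differentials (cf. Ax [11]). The underlying principle is that sums of subvarieties of a torus or an abelian variety lose dimension only because of subgroups. Versions of it appear in [12, 13].

The proof of Theorem 2 uses the Kneser inequality of Mirandola and Zémor [14]. It also varies a generic line, in the spirit of the Grauert–Mülich theorem. Related links between matroids and interpolation appear in [15, 16].

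The mirrored initialization, the constraint set and the rescaling of the outer weights are from [1]. Our convergence argument follows the Polyak–Łojasiewicz and path-length methods of [17, 18].

## 3 Challenges For Analyzing Arbitrary Data

Write $\hat x=(x,1)$ and consider

$$f(x;\theta)=\sum_{j=1}^m v_j\,\sigma(w_j^T\hat x),\qquad w_j\in\mathbb R^{d+1}. \tag{2}$$

Up to multiplying block $j$ by $v_j$, the Jacobian with respect to the hidden weights is

$$J_m(w)=\Big[\ \sigma'(w_1^T\hat x_i)\,\hat x_i^T\ \ \cdots\ \ \sigma'(w_m^T\hat x_i)\,\hat x_i^T\ \Big]_{i=1}^n\in\mathbb R^{n\times m(d+1)}. \tag{3}$$

On the rows in $S$, each block has rank at most $\rho(S)$. With $\rho(\emptyset)=0$, this gives

$$\operatorname{rank}J_m(w)\le\min_{S\subseteq[n]}\{n-|S|+m\rho(S)\}. \tag{4}$$

In particular, full row rank requires $m\ge\alpha$. A converse faces two obstacles.

The first is that the data cannot be moved. The argument in [1] exhibits one convenient dataset with a nonzero minor and then invokes analyticity. That says nothing about a prescribed dataset.

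The second is that counting can give the wrong answer. If the $nm$ numbers $\sigma'(w_j^T\hat x_i)$ were free variables, the matroid union theorem would give equality in (4). On discrete data they can satisfy many algebraic relations, and these can lower the rank.

For example, take the $p^2$ one-hot pairs $(e_a,e_b)\in\mathbb R^{2p}$. They have $\alpha=p^2/(2p-1)$, which is about $p/2$ (see Section 5). View labels as $p\times p$ matrices. For $\sigma=\exp$, neuron $j$ is a rank-one matrix $u_j\tilde u_j^T$, and its Jacobian columns have the form $u\tilde u_j^T+u_j\tilde u^T$. If $m<p$, choose nonzero $r\perp u_1,\dots,u_m$ and $\tilde r\perp\tilde u_1,\dots,\tilde u_m$. Then $r\tilde r^T$ is orthogonal to every column. So the exponential needs at least $p\approx2\alpha$ neurons.

## 4 Main Results

### 4.1 Problem Settings and Preliminaries

The loss is $\ell(\theta)=\frac12\sum_{i=1}^n(y_i-f(x_i;\theta))^2$. We make two assumptions throughout.

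**Assumption 1.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct.

**Assumption 2.** The activation $\sigma:\mathbb R\to\mathbb R$ is real analytic and is not a polynomial.

The exact results hold for the following class.

**Definition 1.** An activation is of *softplus type* if

$$\sigma'(z)=g_0(e^z)+z\,g_1(e^z)+\dots+z^K g_K(e^z),$$

where the $g_k$ are real rational functions with no pole in $(0,\infty)$, $g_0(0)=0$, and $g_0(u)/u$ has a nonzero residue at some complex point.

Softplus, $\log(1+e^z)$, and SiLU, $z/(1+e^{-z})$, both have $g_0(u)/u=1/(1+u)$. Mish, $z\tanh(\log(1+e^z))$, has $g_0(u)/u=(u+2)/(u^2+2u+2)$. All three are of softplus type. The exponential fails only the residue condition, so that condition cannot be dropped.

### 4.2 Expressivity Analysis

**Theorem 1.** *Let $\sigma$ be of softplus type. For every dataset, every $m\ge1$ and almost every $w$,*

$$\operatorname{rank}J_m(w)=\min_{S\subseteq[n]}\{n-|S|+m\rho(S)\}.$$

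*In particular, $J_m(w)$ has rank $n$ almost everywhere if and only if $m\ge\alpha$.*

*Proof sketch.* A left null vector $r$ of $J_m(w)$ defines a function $\sum_i r_i\sigma(w^T\hat x_i)$ that is critical at all $m$ neurons. If it stays critical along a complex curve, taking residues gives linear equations on $r$. There are only countably many possible equations. Hence those satisfied by a sufficiently general null vector hold on the span $\mathcal K$ of the null vectors at generic weights. This bounds the dimension of the critical sets, and a dimension count shows that $\mathcal K$ is large. The pivot positions of $\mathcal K$ form a set attaining the minimum. The full proof is in Appendix A.

**Theorem 2.** *For every dataset, every activation satisfying Assumption 2 and every $m\ge6\lfloor\alpha\rfloor$, the matrix $J_m(w)$ has rank $n$ for almost every $w$.*

The activation plays almost no role here, because the theorem follows from a statement about polynomial interpolation.

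**Proposition 1.** *For almost every affine function $\varphi$ on $\mathbb R^d$ and every $y\in\mathbb R^n$, there are affine functions $u_k$ such that*

$$y_i=\sum_{k=0}^{6\lfloor\alpha\rfloor-1}\varphi(x_i)^k\,u_k(x_i),\qquad i=1,\dots,n.$$

*Proof sketch.* A linear relation among the functions $\varphi^ku$ on the data persists when a generic $\varphi$ is perturbed. Differentiating it produces a vector that multiplies interpolants of low degree into interpolants of slightly higher degree. If relations are few, the space of interpolants is large for that reason. If they are many, Kneser's inequality forces the products to be large. The full proof is in Appendix B.

**Corollary 1.** *Let $m^*$ be the least width at which (2) fits every label vector on the given inputs. Then*

$$\tfrac23\alpha\le m^*\le12\alpha .$$

*If $\sigma$ is of softplus type, then $m^*\le2\lceil\alpha\rceil$.*

**Remark 1.** The example of Section 3 shows that the constant $6$ in Theorem 2 cannot be replaced by a constant below $2$. The proof also covers polynomial activations of degree at least $6\lfloor\alpha\rfloor$. It finds a full-rank Jacobian at a point where the input weights of all neurons are parallel.

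### 4.3 Trainability Analysis

We use the formulation of [1], with biases included. Let $m=2h$ and

$$f(x;w,v)=\sum_{j=1}^{h}v_j\Big(\sigma(w_j^T\hat x)-\sigma(w_{j+h}^T\hat x)\Big).$$

Draw $(w_1^0,\dots,w_h^0)$ from any distribution with a density, and put $w^0_{j+h}=w^0_j$. For fixed $\zeta>0$ and $\kappa\ge1$, the training problem is

$$\min_{\theta\in\mathcal F}\ell(\theta),\qquad \mathcal F=\big\{(w,v):\ \|w-w^0\|_F\le\epsilon,\ \ v_j\ge\zeta,\ \ v_j\le\kappa v_{j'}\ \text{ for all }j,j'\big\}. \tag{5}$$

The set $\mathcal F$ is closed and convex. Projected gradient descent (PGD) is the iteration $\theta_{t+1}=\Pi_{\mathcal F}(\theta_t-\eta\nabla\ell(\theta_t))$.

**Theorem 3.** *With probability one over $w^0$, there is $\epsilon_0>0$, independent of the labels, such that the following hold for all $0<\epsilon\le\epsilon_0$.*

*(a) Suppose that $h\ge6\lfloor\alpha\rfloor$, or that $\sigma$ is of softplus type and $h\ge\alpha$. Then for every $y$, every KKT point of (5) has zero loss. Moreover, from any feasible $\theta_0$ and for every sufficiently small step size $\eta$, PGD converges to a zero-loss point and*

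$$\ell(\theta_t)\le(1-\eta\gamma^2)^t\,\ell(\theta_0),$$

*where $\gamma>0$ does not depend on $y$, $\theta_0$ or $\eta$.*

*(b) Suppose that $\sigma$ is of softplus type and $h<\alpha$. Then there are a unit vector $y$ and a constant $C$, both independent of $\epsilon$, such that*

$$\ell(\theta)\ge\tfrac12(1-C\epsilon^2)\qquad\text{for all }\theta\in\mathcal F.$$

In part (b), the initial network outputs zero and has loss $\frac12$. So for activations of softplus type, one additional pair of neurons turns almost no progress into an exact fit. The proof is in Appendix C.

### 4.4 Discussion: Hyperplane Arrangements

Proposition 1 has a consequence outside learning theory. Its proof works unchanged over $\mathbb C$.

Take an essential central hyperplane arrangement in $\mathbb C^{d+1}$. Normalize its defining forms to equal $1$ at a point outside it, so that they become the vectors $\hat x_i$. Restrict the sheaf of logarithmic derivations to the projective line joining this point to a generic one. The result is the kernel of the evaluation map $\mathcal O^{d+1}\to\bigoplus_{i}\mathbb C$, and it splits as $\bigoplus_j\mathcal O(-m_j)$.

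Proposition 1 says that $H^1$ of its twist by $6\lfloor\alpha\rfloor-1$ vanishes. Hence every $m_j\le6\alpha$. In particular, the exponents of a free arrangement are at most $6\alpha$, in every dimension. Trok [16] studies these splitting types and proves sharp bounds in the plane.

## 5 Examples

**General position.** If $n\ge d+1$, then $\alpha=n/(d+1)$. Theorem 3 then shows that, for softplus, the width found in [1] is exactly right for their formulation once the bias is counted.

**Quantized inputs.** Suppose each coordinate takes at most $q\ge2$ values. An affine subspace of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $q^k$ inputs. Hence $\alpha\le n/(1+\log_q n)$. Any $n$ distinct binary vectors can therefore be trained to zero loss, for any real labels, with $O(n/\log n)$ neurons.

**Token pairs.** Suppose each input is a pair of one-hot vectors. Any $s$ distinct pairs use at least $\sqrt s$ different tokens in one of the two positions. So their rank is at least $\sqrt s$, and $\alpha\le\sqrt n$ for every vocabulary size.

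More precisely, view the pairs as edges of a bipartite graph. Rank is additive over components, and a connected subgraph on $a+b$ vertices has rank $a+b-1$. The full $p\times p$ table thus has $\alpha=p^2/(2p-1)$. On it, softplus reaches full rank with about half as many neurons as the exponential.

## 6 Conclusion

The density $\alpha$ determines the width needed on a given dataset, up to absolute constants, for all non-polynomial analytic activations. For softplus, SiLU and Mish, it gives the exact threshold for both the Jacobian and constrained training.

The results have limits. Tanh and the sigmoid are covered by Theorem 2 but not by Theorem 1, and we do not know whether the exact formula holds for them. The unconstrained width $m^*$ is determined only up to a constant factor. The rate $\gamma$ depends on the smallest singular value of the initial Jacobian, which can be tiny for nearly coincident inputs, so we claim no polynomial running time.

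# Appendix

Appendix A proves Theorem 1. Appendix B proves Proposition 1 and Theorem 2, and is independent of Appendix A. Appendix C proves Theorem 3 and Corollary 1. Auxiliary notation is local to each appendix.

Throughout, $L(S)\subseteq\mathbb R^S$ is the space of restrictions of affine functions to the inputs indexed by $S$. It has dimension $\rho(S)$. Products of vectors are coordinatewise.

## A Proof of Theorem 1

We need one classical fact.

**Lemma A.1.** *Let $f_1,\dots,f_s$ be nonzero rational functions on a smooth, irreducible, projective complex curve, and let $b_1,\dots,b_s\in\mathbb C$. If all residues of $\sum_l b_l\,df_l/f_l$ vanish, then this form is zero.*

*Proof.* Write the $b_l$ as integer combinations of $\mathbb Q$-linearly independent numbers $b'_q$. The form becomes $\sum_q b'_q\,dF_q/F_q$, where the $F_q$ are products of integer powers of the $f_l$. Its residue at a point $P$ is $\sum_q b'_q\operatorname{ord}_P F_q$. So no $F_q$ has a zero or a pole, and every $F_q$ is constant. ∎

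### A.1 Reduction to an Algebraic Problem

The additive group generated by $\hat x_1,\dots,\hat x_n$ is free abelian. Let $\beta_1,\dots,\beta_N$ be a $\mathbb Z$-basis. Let $B:\mathbb C^N\to\mathbb C^{d+1}$ be the linear map sending the $p$-th unit vector to $\beta_p$. Then $\hat x_i=Ba_i$ for distinct nonzero vectors $a_i\in\mathbb Z^N$.

Put $g=g_0$. Let $T$ be the Zariski-open set of $t\in(\mathbb C^*)^N$ such that no monomial $t^{a_i}$ is a pole of $g$. For $\mathbf t=(t_1,\dots,t_m)\in T^m$, define

$$G(\mathbf t)=\Big[\ g(t_1^{a_i})\,\hat x_i^T\ \ \cdots\ \ g(t_m^{a_i})\,\hat x_i^T\ \Big]_{i=1}^n .$$

**Lemma A.2.** *For almost every $w$, the rank of $J_m(w)$ is at least the maximal rank of $G$ on $T^m$.*

*Proof.* Take a minor of $G$ that is not identically zero. In the corresponding minor of $J_m(w)$, replace each $e^{w_j^T\hat x_i}$ by $t_j^{a_i}$. Clear denominators with a nonzero Laurent polynomial in $\mathbf t$.

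The result $P(w,\mathbf t)$ is polynomial in $w$ and Laurent polynomial in $\mathbf t$. It is nonzero, because $P(0,\mathbf t)$ is a nonzero multiple of the chosen minor of $G$.

Now substitute $t_j=(e^{w_j^T\beta_p})_{p=1}^N$. Since the $\beta_p$ are independent over $\mathbb Z$, distinct Laurent monomials become exponentials of distinct linear forms in $w$. These are linearly independent over the polynomials. So the minor of $J_m(w)$ is a nonzero real analytic function, and it vanishes only on a null set. ∎

Write the maximal rank of $G$ as $n-k$. By (4) and Lemma A.2, it remains to find a set $I\subseteq[n]$ with

$$k\le|I|-m\rho(I). \tag{A.1}$$

If $k=0$, take $I=\emptyset$. Assume from now on that $k\ge1$.

### A.2 The Family of Null Vectors

Let $U\subseteq T^m$ be the Zariski-open set where $G$ has maximal rank, and let

$$\mathcal E=\{(r,\mathbf t)\in\mathbb C^n\times U:\ r^TG(\mathbf t)=0\}.$$

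This is a vector bundle of rank $k$ over $U$. Hence it is irreducible, of dimension $k+mN$. On $\mathcal E$ define

$$c_j(r,\mathbf t)=\sum_i r_i\,g(t_j^{a_i})\,a_i\in\mathbb C^N,\qquad j=1,\dots,m.$$

The equations of $\mathcal E$ say that $Bc_j=0$. Taking spans over all points of $\mathcal E$, put

$$\mathcal K=\operatorname{span}\{r\},\qquad \mathcal K_j=\operatorname{span}\{(r,c_j)\},\qquad \mathcal C_j=\{c:(0,c)\in\mathcal K_j\}.$$

Then $\mathcal K_j\subseteq\mathcal K\times\ker B$, and $\mathcal K_j$ projects onto $\mathcal K$. The morphism $\pi=(r,c_1,\dots,c_m)$ maps $\mathcal E$ into the linear space of tuples with $(r,c_j)\in\mathcal K_j$ for all $j$. That space has dimension $\dim\mathcal K+\sum_j\dim\mathcal C_j$.

By the fiber dimension theorem, every irreducible component $F$ of a nonempty fiber of $\pi$ satisfies

$$\dim F\ge k+mN-\dim\mathcal K-\sum_{j=1}^m\dim\mathcal C_j. \tag{A.2}$$

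We will bound one such component from above.

### A.3 Logarithmic Forms

Since $g(0)=0$, partial fractions give

$$\frac{g(u)}u=R'(u)+\sum_\lambda\frac{b_\lambda}{u-\lambda}.$$

Here $R$ is rational, with poles only at poles of $g$. The $\lambda$ are distinct nonzero poles of $g$, and $b_\lambda\neq0$. By Definition 1 the sum is nonempty. Therefore

$$\tilde g(u)=\sum_\lambda \frac{b_\lambda u}{u-\lambda}$$

is a nonzero rational function vanishing at $0$.

For $(r,c)\in\mathbb C^n\times\mathbb C^N$, define two 1-forms on $T$:

$$\omega_{r,c}=\sum_i r_i\,g(t^{a_i})\,d\log t^{a_i}-c^Td\log t,$$

$$\tilde\omega_{r,c}=\sum_i r_i\sum_\lambda b_\lambda\,d\log(t^{a_i}-\lambda)-c^Td\log t.$$

Their difference is the exact form $d\sum_i r_iR(t^{a_i})$. In the frame $d\log t$, their coefficient vectors are $\sum_i r_ig(t^{a_i})a_i-c$ and $\sum_i r_i\tilde g(t^{a_i})a_i-c$, respectively.

**Lemma A.3.** *There are a set $I\subseteq[n]$ with $|I|=\dim\mathcal K$ and a nonempty Zariski-open set $T'\subseteq T$ such that, for all $t\in T'$ and all $j$,*

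$$\dim\{\tilde\omega_{r,c}(t):(r,c)\in\mathcal K_j\}\ge\dim\mathcal C_j+\rho(I).$$

*Proof.* The space of coefficient vectors contains $\mathcal C_j$, which lies in $\ker B$. Its image under $B$ is the image of

$$M_t:\mathcal K\to\mathbb C^{d+1},\qquad M_t(r)=\sum_i r_i\,\tilde g(t^{a_i})\,\hat x_i .$$

The condition $\operatorname{rank}M_t\ge\rho(I)$ is Zariski-open, so it suffices to find one $t\in T$ satisfying it.

Some affine function takes distinct positive values on the inputs. So some $\nu\in\mathbb R^N$ makes the numbers $\nu^Ta_i$ distinct and positive. After rational approximation and scaling, we may take $\nu\in\mathbb Z^N$. Order the indices by increasing $\nu^Ta_i$.

Let $I$ be the pivot set of an echelon basis of $\mathcal K$ for this order. Thus for each $i\in I$ there is $r^{(i)}\in\mathcal K$ whose first nonzero entry is a $1$ in position $i$.

Write $\tilde g(u)=g_*u^s+O(u^{s+1})$ with $g_*\ne0$ and $s\ge1$. Take $t=(\delta^{\nu_1},\dots,\delta^{\nu_N})$, which lies in $T$ for small $\delta>0$. As $\delta\to0$,

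$$\delta^{-s\,\nu^Ta_i}\,M_t(r^{(i)})\longrightarrow g_*\hat x_i\qquad(i\in I).$$

Hence $\operatorname{rank}M_t\ge\rho(I)$ for small $\delta$. ∎

### A.4 Residues Bound the Fibers

Call a linear functional on $\mathbb C^n\times\mathbb C^N$ *integral* if it has the form

$$\Lambda(r,c)=\sum_i r_i\sum_\lambda b_\lambda n_{i\lambda}-c^Tn',\qquad n_{i\lambda}\in\mathbb Z,\ \ n'\in\mathbb Z^N.$$

There are countably many of these. If $\Lambda$ does not vanish on $\mathcal K_j$, the equation $\Lambda(r,c_j)=0$ defines a proper closed subset of $\mathcal E$. An irreducible complex variety is not a countable union of proper closed subsets. So there is a point $(r^*,\mathbf t^*)\in\mathcal E$, with $c_j^*=c_j(r^*,\mathbf t^*)$, such that for every $j$:

1. $t_j^*\in T'$;
2. every integral functional that vanishes at $(r^*,c_j^*)$ vanishes on all of $\mathcal K_j$.

Let $F$ be an irreducible component, containing this point, of the fiber of $\pi$ through it. Let $Z_j\subseteq T$ be the closure of the projection of $F$ to the factor $t_j$. It is irreducible and contains $t_j^*$. Since $r$ is constant on $F$,

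$$\dim F\le\sum_j\dim Z_j. \tag{A.3}$$

Since $c_j$ is also constant on $F$, the form $\omega_{r^*,c_j^*}$ vanishes at every point of $Z_j$.

Take any irreducible algebraic curve in $Z_j$, and pull the forms back to its smooth projective model. At each point of this model, the residue of $\tilde\omega_{r,c}$ is an integral functional of $(r,c)$. Its integers are the orders of vanishing of the functions $t^{a_i}-\lambda$ and of the coordinates of $t$.

This functional vanishes at $(r^*,c_j^*)$, because $\omega_{r^*,c_j^*}$ pulls back to zero and exact forms have no residues. By property 2, it vanishes on $\mathcal K_j$. By Lemma A.1, the form $\tilde\omega_{r,c}$ therefore pulls back to zero for **every** $(r,c)\in\mathcal K_j$.

By property 1, $Z_j$ has a smooth point $t\in T'$. Every nonzero tangent vector there is tangent to an algebraic curve in $Z_j$ that is smooth at $t$; such a curve is obtained by cutting with suitable hyperplanes. So all the covectors $\tilde\omega_{r,c}(t)$ with $(r,c)\in\mathcal K_j$ annihilate the tangent space of $Z_j$. Lemma A.3 gives

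$$\dim Z_j\le N-\dim\mathcal C_j-\rho(I). \tag{A.4}$$

Combining (A.2), (A.3) and (A.4), we obtain

$$k\le\dim\mathcal K-m\rho(I)=|I|-m\rho(I).$$

This is (A.1), and Theorem 1 follows. ∎

## B Proof of Proposition 1 and Theorem 2

Put $A=\lfloor\alpha\rfloor\ge1$. For subspaces $P,Q\subseteq\mathbb R^S$, let $PQ$ be the span of all products of their elements. Let $\operatorname{St}(P)=\{u:uP\subseteq P\}$.

We use two facts from [14, Lemma 2.7 and Theorem 3.3], which hold over every field. First, $\operatorname{St}(P)$ is spanned by the indicator vectors of the blocks of a partition of $S$. Second, for nonzero $P$ and $Q$,

$$\dim PQ\ge\dim P+\dim Q-\dim\operatorname{St}(PQ).$$

The stabilizer of a partial product is contained in that of the full product. So by induction, if $P=P_1\cdots P_s\ne0$, then

$$\dim P\ge\sum_{l=1}^s\dim P_l-(s-1)\dim\operatorname{St}(P). \tag{B.1}$$

### B.1 Relations and Their Derivatives

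Fix an affine function $\varphi$ and write $\varphi_i=\varphi(x_i)$. A polynomial $s(z)$ with coefficients in $L(S)$ has scalar components $s_i(z)$ for $i\in S$. For integers $k,\mu\ge0$, define

$$E_k^\mu(S)=\{s:\ \deg s\le k,\ \ s_i^{(j)}(\varphi_i)=0\ \text{ for all }i\in S,\ 0\le j<\mu\},$$

$$D_k^\mu(S)=\big\{\big(s_i^{(\mu)}(\varphi_i)\big)_{i\in S}:\ s\in E_k^\mu(S)\big\},$$

$$V_k(S)=D_k^0(S)=\sum_{j=0}^k\varphi^jL(S).$$

These spaces increase with $k$. For $S'\subseteq S$, restriction maps $D_k^\mu(S)$ into $D_k^\mu(S')$, and maps $V_k(S)$ onto $V_k(S')$. Proposition 1 asserts that $V_{6A-1}([n])=\mathbb R^n$.

Each $E_k^\mu(S)$ is the kernel of a matrix whose entries are polynomials in the coefficients of $\varphi$. For almost every $\varphi$, all of these countably many matrices have their maximal rank, and the $\varphi_i$ are distinct. Fix such a $\varphi$.

**Lemma B.1.** *On every nonempty $S$:*

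1. $\sum_{\mu\ge0}\dim D_k^\mu=(k+1)\rho(S)$;
2. $D_k^\mu\subseteq D_{k-1}^{\mu-1}$ *for* $k,\mu\ge1$;
3. $V_jD_k^\mu\subseteq D_{j+k}^{\mu-1}$ *for* $\mu\ge1$;
4. *for $k\ge1$, the space $V_k$ contains $1,\varphi,\dots,\varphi^{k+1}$, and $D_k^1$ contains $1,\varphi,\dots,\varphi^{k-1}$.*

*Proof.* Part 1 holds because $D_k^\mu\cong E_k^\mu/E_k^{\mu+1}$ and $E_k^{k+1}=0$. For part 2, replace $s$ by $s'$. For part 4, use $1,\varphi\in L(S)$ and the polynomials $z^j(z-\varphi)$.

For part 3, replacing $s(z)$ by $zs(z)$ shows that $\varphi D_k^\mu\subseteq D_{k+1}^\mu$. It remains to show that $uD_k^\mu\subseteq D_k^{\mu-1}$ for every affine $u$.

Let $s\in E_k^\mu$. The matrix defining $E_k^\mu$ has constant rank near $\varphi$. So $s$ extends to a differentiable family $s_\tau$, of degree at most $k$ and with coefficients in $L(S)$, such that

$$s_{\tau,i}^{(j)}(\varphi_i+\tau u_i)=0\qquad(i\in S,\ j<\mu).$$

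Differentiating at $\tau=0$ gives

$$\dot s_i^{(j)}(\varphi_i)=-u_i\,s_i^{(j+1)}(\varphi_i)\qquad(j<\mu).$$

The right side vanishes for $j<\mu-1$. Hence $-\dot s\in E_k^{\mu-1}$, and its image in $D_k^{\mu-1}$ is $(u_is_i^{(\mu)}(\varphi_i))_{i\in S}$. ∎

If $D_k^2(S)=0$, part 2 gives $D_k^\mu(S)=0$ for all $\mu\ge2$. Part 1 then gives

$$\dim V_k(S)+\dim D_k^1(S)=(k+1)\rho(S). \tag{B.2}$$

The left side is at most $2|S|$, so there is a largest $k$ with $D_k^2(S)=0$. Call it $k(S)$. We have $k(S)\ge1$, and (B.2) holds for all $k\le k(S)$.

### B.2 A Counting Lemma

**Lemma B.2.** *Let $1\le k_1,\dots,k_M\le k(S)$ be integers with sum $A$, and put*

$$P=\prod_{l=1}^M V_{k_l}(S)\,D^1_{k_l}(S).$$

*Then no vector in $\mathbb R^S$ with all entries nonzero is orthogonal to $P$.*

*Proof.* Suppose $r$ is such a vector. Write $\rho=\rho(S)$. By the definition of $A$, we have $|S|<(A+1)\rho$. Let $S_1,\dots,S_q$ be the blocks of $\operatorname{St}(P)$.

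By Lemma B.1(4), $P$ contains $1_{S_b}\varphi^j$ for all $b$ and all $0\le j\le2A$. If $|S_b|\le2A+1$, these vectors span $\mathbb R^{S_b}$, which forces $r$ to vanish on $S_b$. So every block has at least $2A+2$ elements, and

$$q\le\frac{|S|}{2A+2}<\frac\rho2 .$$

The $q$ independent vectors $1_{S_b}r$ are orthogonal to $P$. Together with (B.1) and (B.2), this gives

$$|S|-q\ge\dim P\ge(A+M)\rho-(2M-1)q .$$

Therefore $|S|\ge(A+M)\rho-2(M-1)q\ge(A+1)\rho$, a contradiction. ∎

### B.3 Proof of Proposition 1

Call a nonempty set $S$ *$N$-blocked* if some vector in $\mathbb R^S$ with all entries nonzero is orthogonal to $V_N(S)$.

Suppose that $V_{6A-1}([n])\ne\mathbb R^n$. The support $S_0$ of a nonzero vector orthogonal to it is $(6A-1)$-blocked. If $k(S_0)\ge A$, then the inclusion $V_AD_A^1\subseteq V_{2A}$ contradicts Lemma B.2 with $M=1$. So $k(S_0)\le A-1$.

**Passing to subsets.** Given $S_j$, choose a nonzero $g_j\in D^2_{k(S_j)+1}(S_j)$, and let $S_{j+1}$ be its support. By Lemma B.1(2) and (3),

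$$g_jV_N(S_j)\subseteq V_{N+k(S_j)}(S_j)\qquad(N\ge0).$$

So if $S_j$ is $(N+k(S_j))$-blocked by $r$, then $S_{j+1}$ is $N$-blocked by the restriction of $rg_j$.

Stop at the first $j$ with $2k(S_{j+1})\ge k(S_j)+1$. Until then, $k(S_i)$ at least halves at each step. Since it is always at least $1$, the process stops, and

$$\sum_{i=0}^jk(S_i)\le2k(S_0)\le2A-2 .$$

Put $S=S_{j+1}$ and $k=k(S)$. Then $S$ is $4A$-blocked, say by $r$. The restriction $g$ of $g_j$ to $S$ has no zero entry. By the stopping rule, $g\in D^2_{2k}(S)$.

**The contradiction.** Two applications of Lemma B.1(3) give

$$g\,V_a(S)V_b(S)\subseteq V_{a+b+2k}(S)\qquad(a,b\ge0). \tag{B.3}$$

Let $M=\lceil A/k\rceil$ and write $A=k_1+\dots+k_M$ with $1\le k_l\le k$. Let $P$ be the product in Lemma B.2. Its $l$-th factor $V_{k_l}D^1_{k_l}$ lies in $V_{2k_l}$. Applying (B.3) $M-1$ times, and using $(M-1)k<A$, we get

$$g^{M-1}P\subseteq V_{2A+2k(M-1)}(S)\subseteq V_{4A}(S).$$

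So $rg^{M-1}$ has no zero entry and is orthogonal to $P$. This contradicts Lemma B.2. ∎

### B.4 Proof of Theorem 2

Adding neurons does not lower the rank, so assume $m=6A$. None of $\sigma',\dots,\sigma^{(m)}$ is identically zero. By analyticity, there is a point $b$ at which all of them are nonzero.

Take $\varphi$ from Proposition 1. Give the neurons the pre-activations $b+j\delta\varphi(x)$ for $j=0,\dots,m-1$. The column space of $J_m$ is then $\sum_j\sigma'(b+j\delta\varphi)L([n])$. For every $k<m$ and every $u\in L([n])$, it contains the vector

$$\delta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma'(b+j\delta\varphi)\,u .$$

As $\delta\to0$, this vector tends to $\sigma^{(k+1)}(b)\,\varphi^ku$. These limits span $\mathbb R^n$ by Proposition 1. So $J_m$ has rank $n$ for small $\delta>0$.

Some $n\times n$ minor of $J_m(w)$ is therefore a nonzero analytic function of $w$, and it is nonzero almost everywhere. ∎

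## C Proof of Theorem 3 and Corollary 1

Write $f(w;v)\in\mathbb R^n$ for the vector of outputs and $J(w;v)$ for its Jacobian in $w$. Let $v_{\min}$ and $v_{\max}$ be the smallest and largest outer weights.

### C.1 Every KKT Point Has Zero Loss

Under the hypotheses of part (a), Theorem 1 or Theorem 2 shows that $J_h(w_1^0,\dots,w_h^0)$ has rank $n$ with probability one. By continuity, there are $s,\epsilon_1>0$ such that

$$\|J(w;v)^Te\|\ge s\,v_{\min}\|e\|$$

for all $e\in\mathbb R^n$, all positive $v$ and all $\|w-w^0\|_F\le\epsilon_1$.

The mirrored structure gives $f(w^0;v)=0$. By Taylor's theorem, there is $C_0>0$ such that on the same ball

$$\|f(w;v)-J(w;v)(w-w^0)\|\le C_0\,v_{\max}\|w-w^0\|_F^2 .$$

Set

$$\epsilon_0=\min\Big\{\epsilon_1,\frac{s}{2C_0\kappa}\Big\},\qquad c_1=\frac{\zeta s\epsilon}2,\qquad c_2=2\epsilon+\zeta\kappa\sqrt h .$$

**Lemma C.1.** *Let $\epsilon\le\epsilon_0$, and let $\theta\in\mathcal F$ have residual $e=f(w;v)-y\ne0$. Then some $\theta'\in\mathcal F$ satisfies*

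$$\langle\nabla\ell(\theta),\theta'-\theta\rangle\le-c_1\|e\|,\qquad\|\theta'-\theta\|\le c_2 .$$

*Proof.* Write $J=J(w;v)$. Put $\tau=\zeta/v_{\min}\in(0,1]$ and $p=-\epsilon J^Te/\|J^Te\|$. The point

$$\theta'=\big((1-\tau)w+\tau(w^0+p),\ (1+\tau)v\big)$$

is feasible, and $\|\theta'-\theta\|\le c_2$. Since $f$ is linear in $v$,

$$\begin{aligned}\langle\nabla\ell(\theta),\theta'-\theta\rangle&=\tau\big\langle e,\ Jp+f(w;v)-J(w-w^0)\big\rangle\\&\le\tau v_{\min}\big(-s\epsilon+C_0\kappa\epsilon^2\big)\|e\|\ \le\ -c_1\|e\|.\qquad∎\end{aligned}$$

The constraints in (5) are given by convex functions. Hence every KKT point $\theta$ satisfies $\langle\nabla\ell(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal F$. By Lemma C.1, its residual is zero.

### C.2 Convergence of PGD

Write $\ell_t=\ell(\theta_t)$. If the loss ever reaches zero the iteration stays at that point, so assume it is positive. Put $\gamma=c_1/c_2$ and $R=2\sqrt{2\ell_0}/\gamma$. Let $\Lambda>0$ bound both $\|\nabla\ell\|$ and the Lipschitz constant of $\nabla\ell$ on the ball of radius $R+1$ about $\theta_0$. Take

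$$0<\eta\le\min\Big\{\frac1\Lambda,\ \frac{c_2^2}{c_1\sqrt{2\ell_0}}\Big\}.$$

Suppose inductively that $\|\theta_t-\theta_0\|\le R$ and $\ell_t\le\ell_0$. Then $\|\theta_{t+1}-\theta_t\|\le\eta\Lambda\le1$. The point $\theta_{t+1}$ minimizes

$$Q(\theta)=\langle\nabla\ell(\theta_t),\theta-\theta_t\rangle+\frac{\|\theta-\theta_t\|^2}{2\eta}$$

over $\mathcal F$, and the descent lemma gives $\ell_{t+1}-\ell_t\le Q(\theta_{t+1})$.

We bound $Q(\theta_{t+1})$ in two ways. First, strong convexity and $Q(\theta_t)=0$ give

$$Q(\theta_{t+1})\le-\frac{\|\theta_{t+1}-\theta_t\|^2}{2\eta}.$$

Second, take $\theta'$ from Lemma C.1 and put $\lambda=\eta c_1\sqrt{2\ell_t}/c_2^2\le1$. Then

$$Q(\theta_{t+1})\le Q\big(\theta_t+\lambda(\theta'-\theta_t)\big)\le-\eta\gamma^2\ell_t .$$

The second bound gives $\ell_{t+1}\le(1-\eta\gamma^2)\ell_t$. The geometric mean of the two bounds gives

$$\ell_t-\ell_{t+1}\ge\gamma\sqrt{\ell_t/2}\ \|\theta_{t+1}-\theta_t\|,$$

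and therefore

$$\|\theta_{t+1}-\theta_t\|\le\frac{2\sqrt2}\gamma\big(\sqrt{\ell_t}-\sqrt{\ell_{t+1}}\big).$$

These bounds telescope to at most $R$, which completes the induction. The path has finite length, so it converges to a point of $\mathcal F$ with zero loss. This proves part (a). ∎

### C.3 Failure Below the Threshold

Let $h<\alpha$, and choose $S$ maximizing $|S|-h\rho(S)$. The maximum is positive. Apply Theorem 1 to the inputs indexed by $S$. With probability one, the map

$$\Phi_0:L(S)^h\to\mathbb R^S,\qquad(\Phi_0u)_i=\sum_{j=1}^h\sigma'\big(w_j^{0T}\hat x_i\big)\,u_{j,i},$$

has rank $h\rho(S)<|S|$. So it is injective but not surjective. Let $y$ be a unit vector supported on $S$ and orthogonal to its range.

For $(w,v)\in\mathcal F$, put $u_{j,i}=v_j(w_j-w_{j+h})^T\hat x_i$. The restriction of $f=f(w;v)$ to $S$ equals $\Phi u$, where $\Phi$ is defined like $\Phi_0$ with coefficients

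$$\int_0^1\sigma'\big((\tau w_j+(1-\tau)w_{j+h})^T\hat x_i\big)\,d\tau .$$

For small $\epsilon$ we have $\|\Phi-\Phi_0\|\le C_1\epsilon$. Since $\Phi_0$ is injective, it follows that $\|u\|\le C_2\|\Phi u\|\le C_2\|f\|$. The constants $C_1$ and $C_2$ depend only on $w^0$, $\sigma$ and the inputs. Therefore

$$|\langle y,f\rangle|=|\langle y,(\Phi-\Phi_0)u\rangle|\le C_1C_2\epsilon\|f\|,$$

and

$$2\ell(\theta)\ge1-2C_1C_2\epsilon\|f\|+\|f\|^2\ge1-(C_1C_2\epsilon)^2 .$$

This proves part (b). ∎

### C.4 Proof of Corollary 1

Theorem 3(a) produces a zero-loss network of width $2h$ for every label vector. Taking $h=6\lfloor\alpha\rfloor$, or $h=\lceil\alpha\rceil$ for softplus type, gives the upper bounds.

For the lower bound, the outputs of (2) on $S$ depend only on $v$ and on the restrictions of the $m$ pre-activations to $S$. They are thus a smooth function of $m(\rho(S)+1)$ real parameters. If this number is less than $|S|$, the attainable labels form a null set. Hence

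$$m^*\ge\frac{|S|}{\rho(S)+1}\qquad\text{for every nonempty }S.$$

If $\alpha>1$, a set attaining the maximum in (1) has $\rho(S)\ge2$, so $m^*\ge\frac23\alpha$. If $\alpha=1$, the bound follows from $m^*\ge1$. ∎
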